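# Surfaces of equilibria and the convergence of a dynamical systems approach to constrained minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Schropp's differential equation for minimization problems with regular constraints. Its bounded solutions are known to converge if the equilibria are finite in number or the data are analytic. We prove that a bounded solution converges, with finite length, as soon as one of its limit points is *thin*. This means that, near this point, the data are sufficiently smooth and the feasible points with Kuhn-Tucker residual at most $\gamma$ have planar projections of area $O(\gamma^\delta)$ for some $\delta>0$. Isolated equilibria, analyticity and rank conditions on the Hessian are not needed. For $C^\infty$ data an exact criterion follows: the convergence of all bounded solutions persists under small perturbations of the objective if and only if no small perturbation has a two-dimensional manifold of Kuhn-Tucker points.

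*AMS Subject Classification:* 34D05, 37N40, 58K05, 90C30.

## 1 Introduction

Many models in the applied sciences ask for the best state of a system under side conditions. Given an open set $D\subset\mathbb R^N$ and smooth functions $f:D\to\mathbb R$, $g:D\to\mathbb R^l$, $k:D\to\mathbb R^p$, the task is:

$$\text{Minimize } f(x)\text{ subject to } g(x)=0,\ k(x)\ge0. \tag{1.1}$$

Under a constraint qualification, every local solution is a Kuhn-Tucker point, that is, a feasible point $\bar x$ with multipliers $\bar\alpha,\bar\beta$ such that

$$\nabla f(\bar x)=Dg(\bar x)^T\bar\alpha+Dk(\bar x)^T\bar\beta,\qquad \bar\beta\ge0,\qquad k(\bar x)^T\bar\beta=0. \tag{1.2}$$

Such points can be computed as limits of solutions of a differential equation. For $p=0$, extending Tanabe (1974) and Yamashita (1980), Schropp (1999) proposed

$$\dot x=G(x):=-(I-Q(x))\nabla f(x)-Dg(x)^TA(x)g(x),\qquad Q:=Dg^T(DgDg^T)^{-1}Dg, \tag{1.3}$$

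with a positive definite matrix family $A$. His Theorem 2.3 states that every bounded solution converges, provided that there are only finitely many equilibria.

Equations of this form have reappeared as null space gradient flows (Feppon et al. (2020)) and landing flows (Ablin and Peyré (2022)). Goyens and Feppon (2026) describe the history. Without finiteness, Schechtman et al. (2023) show that all limit points are Kuhn-Tucker points. Convergence may nevertheless fail, since a $C^\infty$ gradient flow can spiral towards a circle of equilibria (Palis and de Melo (1982)).

The main known remedies are of three kinds. The first assumes analytic or definable data and uses the gradient inequality of Łojasiewicz (1984) and Kurdyka (1998). See Absil et al. (2005) and Lageman (2007) for gradient-like systems, and Allibhoy and Cortés (2022) for a constrained flow. The second restricts the linearization, for instance to a kernel of dimension one (Hale and Raugel (1992)). The third assumes convex sublevel sets (Manselli and Pucci (1991)). None of them covers general degenerate equilibria of smooth nonconvex problems.

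In the present paper we give a criterion which involves only the smoothness of the data and the size of the set of approximate Kuhn-Tucker points. It allows continua of equilibria, Hessians of any corank and accumulating critical values. The resulting theorem contains Schropp's convergence theorem and adds length bounds and a stability statement.

We then show that the criterion is the right one if convergence is to survive perturbations. A $C^\infty$ objective can be approximated by objectives with a nonconvergent bounded solution exactly when it can be approximated by objectives with a surface of equilibria. To our knowledge, both results are new even for unconstrained gradient flows.

## 2 The main results

We begin with $p=0$. Norms of vectors are Euclidean, and $|X|$ is the Lebesgue measure of a set $X\subset\mathbb R$. Throughout we make the assumptions of Schropp (1999):

**(A)** $f$ and $g$ are of class $C^2$, and there is $\tau>0$ such that all $v$ with $\|v\|\le\tau$ are regular values of $g$. On $\Omega:=\{x\in D\mid\|g(x)\|<\tau\}$ the family $A$ is $C^1$, symmetric and positive definite, and for some $\eta>0$

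$$v^TDg(x)Dg(x)^TA(x)v\ge\eta\|v\|^2\qquad(x\in\Omega,\ v\in\mathbb R^l). \tag{2.1}$$

Inequality (2.1) is his logarithmic norm condition, taken uniformly in $x$ as in his proof. It gives $\|g(x(t))\|\le e^{-\eta t}\|g(x(0))\|$, so the manifold $M_0:=g^{-1}(0)$ is invariant and attractive. The equilibria of (1.3) are the Kuhn-Tucker points.

We call a solution *bounded* if its forward orbit has compact closure in $D$. This closure then lies in $\Omega$, the solution exists for $t\ge0$, and its limit set $\omega(x_0)$ is nonempty, compact and connected.

Let $\bar x$ be an equilibrium and $n:=N-l$. We can select $n$ of the variables, denoted by $z$, such that $(z,u)$ with $u=g(x)$ are local coordinates at $\bar x$. The *reduced objective* $F(z)$ is the value of $f$ at the point with coordinates $(z,0)$. We translate $z$ so that $\bar x$ corresponds to $z=0$, and write $\pi_{ii'}(z):=(z_i,z_{i'})$.

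**Definition 2.1** *The equilibrium $\bar x$ is thin if, for some such selection of variables, there are a closed cube $V$ centred at $0$, constants $C>0$, $0<\delta\le1$ and an integer $r>10N/\delta$ such that $f,g$ are $C^{r+2}$ near $\bar x$ and*

$$\operatorname{area}\ \pi_{ii'}\big(\{z\in V\mid\|\nabla F(z)\|\le\gamma\}\big)\le C\gamma^\delta\qquad(0<\gamma\le1,\ i<i'). \tag{2.2}$$

For $C^\infty$ data any $\delta>0$ will do. For $n\le1$ condition (2.2) is empty. The next lemma provides two tests.

**Lemma 2.2** *Let $f,g$ be $C^\infty$ near the equilibrium $\bar x$. Each of the following conditions implies that $\bar x$ is thin.*

*(i) There are a set $Y\subset\mathbb R^n$ of upper box dimension less than $2$ and $\sigma>0$ such that $\operatorname{dist}(z,Y)\le C\|\nabla F(z)\|^\sigma$ near $0$.*

*(ii) The Taylor series of $\partial_1F,\dots,\partial_nF$ at $0$, together with one linear form $\ell$, generate an ideal of finite codimension in $\mathbb R[[z]]$.*

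Condition (ii) says that the formal critical locus has dimension at most one. It holds if $\nabla^2F(0)$ has corank at most one, but it also allows $\nabla^2F(0)=0$ in every dimension (see Section 4).

Our convergence theorem reads as follows.

**Theorem 2.3** *Assume (A).*

*(a) If the limit set of a bounded solution of (1.3) contains a thin equilibrium $\bar x$, then $\int_0^\infty\|\dot x(t)\|\,dt<\infty$ and $x(t)\to\bar x$.*

*(b) If the equilibria which are not thin form a totally disconnected set, then every bounded solution converges to an equilibrium.*

*(c) If all equilibria in a compact set $K\subset\Omega$ are thin, then the orbit segments contained in $K$ have uniformly bounded length.*

*(d) Every thin local minimizer, strict or not, is Lyapunov stable.*

Finite sets are totally disconnected, so (b) contains Schropp's convergence theorem under its original smoothness assumption. The proof also shows that equilibria near which $f$ and $g$ are analytic may be admitted along with the thin ones. That case is the known one.

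For $p>0$ and $k\in C^2$ we use slack variables, as Schropp does, and put

$$\bar f(x,y):=f(x),\qquad \bar g(x,y):=\big(g(x),\,k_1(x)-y_1^2,\dots,k_p(x)-y_p^2\big).$$

**Corollary 2.4** *Assume (A) for $\bar f,\bar g$. Let $(x(t),y(t))$ be a bounded solution of the corresponding equation (1.3) with $y_i(0)\ne0$ for all $i$. If one of its limit points is thin, then $x(t)$ converges to a Kuhn-Tucker point of (1.1).*

We return to $p=0$. Thinness is not necessary for an individual problem, as $f=0$ shows when $n\ge2$. It becomes necessary if nearby problems are to converge as well. By a *surface* we mean a nonempty two-dimensional $C^\infty$ submanifold, however small.

**Theorem 2.5** *Fix $g\in C^\infty$ and $A$ as in (A). The following four sets of objectives $f\in C^\infty(D)$ have the same interior in the Whitney $C^\infty$ topology:*

- *$\mathcal F_1$: all equilibria of (1.3) are thin;*
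- *$\mathcal F_2$: all bounded solutions have finite length;*
- *$\mathcal F_3$: all bounded solutions converge;*
- *$\mathcal F_4$: the set of equilibria contains no surface.*

In particular, robust convergence and robust finite length are equivalent, and they do not depend on $A$.

## 3 Proof of the main results

Put $\lambda:=(DgDg^T)^{-1}Dg\nabla f$ and $d:=(I-Q)\nabla f=\nabla f-Dg^T\lambda$. We use the penalty function of Fletcher (1970),

$$\Phi:=f-\lambda^Tg+\tfrac\rho2\|g\|^2 .$$

Its role as a merit function for landing methods is known, see Ablin et al. (2024).

**Lemma 3.1** *Let $K\subset\Omega$ be compact and $R:=(\|d\|^2+\|g\|^2)^{1/2}$. For every sufficiently large $\rho$ there is $C$ such that, on $K$,*

$$-\nabla\Phi^TG\ge\tfrac12R^2,\qquad C^{-1}R\le\|G\|\le CR,\qquad C^{-1}R\le\|\nabla\Phi\|\le CR .$$

*Proof:* We have $\nabla\Phi=d-D\lambda^Tg+\rho Dg^Tg$, $G=-d-Dg^TAg$ and $Dg\,d=0$. This gives the upper bounds. By (2.1), with $c$ independent of $\rho$,

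$$-\nabla\Phi^TG\ge\|d\|^2-c\|g\|(\|d\|+\|g\|)+\rho\eta\|g\|^2 .$$

For large $\rho$ the right hand side is at least $R^2/2$. The lower bounds then follow from the Cauchy-Schwarz inequality. ∎

For a compact set $U$ define

$$\theta_U(v):=\sup\{\|\nabla\Phi(x)\|^{-1}\mid x\in U,\ \Phi(x)=v\}\in[0,\infty],\qquad\sup\emptyset:=0 .$$

This function is measurable, because $\{\theta_U\ge1/\gamma\}$ is the compact set $\Phi(\{x\in U\mid\|\nabla\Phi(x)\|\le\gamma\})$.

Suppose that a nonstationary solution stays in $U\subset K$ for $t_1\le t\le t_2$, and put $v(t):=\Phi(x(t))$. Lemma 3.1 gives $\dot v<0$ and $\|\dot x\|\le-C\dot v/\|\nabla\Phi\|$. Hence

$$\int_{t_1}^{t_2}\|\dot x\|\,dt\le C\int_{v(t_2)}^{v(t_1)}\theta_U(v)\,dv. \tag{3.1}$$

This is the talweg estimate, see Kurdyka (1998) and Bolte et al. (2010). Our main task is to prove that $\theta_U$ is integrable. Following Yomdin (1983), we replace $\Phi$ by Taylor polynomials on small cubes.

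We need some standard facts on semialgebraic sets (van den Dries (1998), Yomdin and Comte (2004)). The *complexity* of a set bounds the number of variables and the number and degrees of the polynomials describing it. The complexity of a map is that of its graph. First order formulas of fixed length preserve bounded complexity. The following bounds depend on the complexity only, and not on the coefficients.

- **(S1)** A semialgebraic set has a bounded number of connected components, each of bounded complexity.
- **(S2)** A semialgebraic map has a semialgebraic right inverse of bounded complexity on its image.
- **(S3)** The domain of a semialgebraic function of one variable splits into a bounded number of points and open intervals on which the function is $C^1$ and monotone.
- **(S4)** For fixed $m$, a semialgebraic function on a subset of $\mathbb R^2$ is $C^m$ on an open set of bounded complexity which has full measure in its domain.

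Let $P$ be a polynomial with $\|\nabla P\|\le\gamma$ on a bounded semialgebraic set $S$. By (S2) and (S3), $P(S)$ is the union of a bounded number of points and open intervals $T$. Each $T$ carries a $C^1$ *arc* $\xi:T\to S$ with monotone coordinates and $P(\xi(v))=v$. Differentiation gives $1\le\gamma\|\xi'\|$. Therefore, for all subintervals $T'\subset T$,

$$|T'|\le\gamma\sum_i|\xi_i(T')|,\qquad\text{and so}\qquad|P(S)|\le C\gamma\operatorname{diam}S. \tag{3.2}$$

**Proposition 3.2** *Let $0<\delta\le1$ and let $r>10N/\delta$ be an integer. Let $\Phi$ be any $C^{r+1}$ function near a closed cube $U\subset\mathbb R^N$. Suppose that all projections of $\{x\in U\mid\|\nabla\Phi(x)\|\le\gamma\}$ onto coordinate planes have area $O(\gamma^\delta)$. Then $\theta_U\in L^1(\mathbb R)$.*

*Proof:* We may take $U=[0,1]^N$. Put

$$\gamma_j:=2^{-j},\qquad n_j:=\gamma_j^{-\delta/5},\qquad\kappa_j:=\gamma_j^{1+\delta/4},$$
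$$\Sigma_j:=\{x\in U\mid\|\nabla\Phi(x)\|\le\gamma_j\},\qquad X_j:=\Phi(\Sigma_j).$$

We consider $j\ge j_*$, where $j_*\ge3$ is sufficiently large. Constants $C$ are independent of $j$ and of the slices introduced below. Since $\theta_U<2^{j+1}$ outside $X_{j+1}$ and $\theta_U=0$ outside $\Phi(U)$, it suffices to prove

$$|X_j|\to0,\qquad\sum_j\gamma_j^{-1}|X_j\setminus X_{j+1}|<\infty. \tag{3.3}$$

We shall represent most of $X_j\setminus X_{j+1}$ by arcs. Their total length, over all $j$, is then estimated by counting the arcs which meet a hyperplane.

*Step 1: Polynomial approximation.* For each $j$ divide $U$ into $\lceil n_j^{1/N}\rceil^N\le Cn_j$ equal closed cubes $q$. Let $P_q$ be the Taylor polynomial of degree $r$ of $\Phi$ at the centre of $q$. Because $r\delta/(5N)>2$,

$$|\Phi-P_q|+\|\nabla\Phi-\nabla P_q\|\le\gamma_j^2\quad\text{on }q.$$

The sets $S_q^e:=\{x\in q\mid\|\nabla P_q(x)\|\le\frac32\gamma_{j+e}\}$ have bounded complexity and satisfy

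$$\Sigma_{j+e}\subset\bigcup_qS_q^e\subset\Sigma_{j+e-1},\qquad e=0,1,2. \tag{3.4}$$

The set $Y_j:=\bigcup_qP_q(S_q^0)$ is a union of at most $Cn_j$ intervals, and $X_j$ lies in its closed $\gamma_j^2$-neighbourhood. Hence (3.2) yields $|X_j|\le Cn_j\gamma_j\to0$.

*Step 2: Arcs with separated values.* Decompose each $P_q(S_q^0)$ into points and intervals carrying arcs. Let $E_j$ consist of all these points and of all endpoints of these intervals. Then $\#E_j\le Cn_j$ and $\partial Y_j\subset E_j$. By (S1) and (3.4), the set $Z_j:=\Phi(\bigcup_qS_q^2)$ is a union of at most $Cn_j$ compact intervals, and

$$X_{j+2}\subset Z_j\subset X_{j+1}.$$

Let $\mathcal T_j$ be the family of components of

$$\{v\in Y_j\mid\operatorname{dist}(v,E_j\cup Z_j)>3\kappa_j\}.$$

It consists of at most $Cn_j$ open intervals with mutual distances at least $6\kappa_j$. Each $T\in\mathcal T_j$ lies in one of the original intervals. By restriction it carries an arc $\xi^T:T\to\Sigma_{j-1}$, which we call an arc of *generation* $j$.

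Every point of $X_j\setminus X_{j+1}$ lies outside $Z_j$. It either belongs to some $T\in\mathcal T_j$ or is within $3\kappa_j$ of $E_j\cup Z_j$. Thus $|X_j\setminus X_{j+1}|\le\sum_{T\in\mathcal T_j}|T|+Cn_j\kappa_j$, and (3.2) gives

$$\gamma_j^{-1}|X_j\setminus X_{j+1}|\le\tfrac32\sum_{i=1}^N\sum_{T\in\mathcal T_j}|\xi_i^T(T)|+C\gamma_j^{\delta/20}. \tag{3.5}$$

Now let $x,x'$ lie on different arcs, of generations $j$ and $j'$. Then

$$|\Phi(x)-\Phi(x')|\ge\kappa_j\qquad\text{if } j'=j\text{ or }j'\ge j+3. \tag{3.6}$$

Indeed, $|\Phi(\xi^T(v))-v|\le\gamma_j^2\le\kappa_j$ for $T\in\mathcal T_j$. For $j'=j$ the claim follows from the distance between the intervals. For $j'\ge j+3$ it follows from $x'\in\Sigma_{j+2}$, which implies $\Phi(x')\in Z_j$.

*Step 3: Good slices.* Fix $i$ and put $H=H_s:=\{x\in U\mid x_i=s\}$. Call $H$ *good at level $j$* if, for every $i'\ne i$, the projection of $\Sigma_{j-1}\cap H$ onto the $x_{i'}$-axis has measure at most $\gamma_j^{\delta/2}$. By the hypothesis, Fubini's theorem and Chebyshev's inequality, this fails only for a set of $s$ of measure at most $C\gamma_j^{\delta/2}$.

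Let $j_0(s)\ge j_*$ be the least index such that $H_s$ is good at all levels $j\ge j_0(s)$. It is finite almost everywhere by the Borel-Cantelli lemma, and

$$|\{s\mid j_0(s)=j\}|\le C\gamma_j^{\delta/2}. \tag{3.7}$$

Fix $s$ with $j_0=j_0(s)<\infty$. A *node of level $j\ge j_0$* is a connected component of $\Sigma_j\cap H$ which meets $\Sigma_{j+1}$. By (3.4) it contains a component of some $S_q^1\cap H$, so there are at most $Cn_j$ nodes of level $j$. Any two nodes are nested or disjoint. A node of level $j>j_0$ lies in a unique node of level $j-1$, its *parent*.

Every node $W$ of level $j$ satisfies

$$\operatorname{diam}W\le C\gamma_j^{\delta/2},\qquad\operatorname{diam}\Phi(W)\le C\gamma_j^{1+3\delta/10}. \tag{3.8}$$

The first bound holds for every connected subset of $\Sigma_{j-1}\cap H$, since its projections onto the axes are intervals. In particular it holds for the at most $Cn_j$ components of the sets $S_q^0\cap H$, and these cover $W$. By (3.2), $\Phi$ maps each of these components onto an interval of length at most $C\gamma_j^{1+\delta/2}+2\gamma_j^2$. As $\Phi(W)$ is an interval, summation gives the second bound.

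*Step 4: Branching near one point.* We claim that there is $L=L(N,r)$ with the following property:

$(*)$ If the parents of pairwise disjoint nodes $W_1,\dots,W_m$ have a common point $x_*$, then $m\le L$.

Let $P$ be the Taylor polynomial of degree $r$ of $\Phi$ at $x_*$. On $U$ we have $\|\nabla\Phi(x)-\nabla P(x)\|\le C_1\|x-x_*\|^r$, with $C_1$ independent of $x_*$. The function

$$\psi(x):=\|\nabla P(x)\|+C_1\|x-x_*\|^r,\qquad x\in H,$$

is continuous and semialgebraic of bounded complexity. It satisfies

$$\|\nabla\Phi(x)\|\le\psi(x)\le\|\nabla\Phi(x)\|+2C_1\|x-x_*\|^r .$$

Let $W_\nu$ have level $j$, and choose $x_\nu\in W_\nu\cap\Sigma_{j+1}$. Applying (3.8) to the parent, we obtain

$$\psi(x_\nu)\le\tfrac12\gamma_j+C\gamma_j^{r\delta/2}\le\gamma_j,$$

because $r\delta/2>1$ and $j_*$ is large. The component $W_\nu'$ of $x_\nu$ in $\{\psi\le\gamma_j\}$ is contained in $W_\nu$. Hence the sets $W_\nu'$ are pairwise disjoint.

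Let $\Lambda$ be the set of local minimizers of $\psi$ on $H$. It has bounded complexity, and thus at most $L=L(N,r)$ components. A function on $H$ has only countably many local minimum values, so the continuous function $\psi$ is constant on each component of $\Lambda$.

By (S1), $W_\nu'$ is compact and relatively open in its sublevel set. A minimizer of $\psi$ on $W'_\nu$ therefore belongs to $\Lambda$, and its whole component in $\Lambda$ lies in $W_\nu'$. This proves $(*)$.

*Step 5: Counting.* Let $\mathcal A$ be a finite nonempty family of pairwise disjoint nodes descending from one node $W^0$ of level $j_0$. Define $W^1,W^2,\dots$ as follows. If $W^\nu\notin\mathcal A$, let $c_\nu$ be the number of its children which belong to $\mathcal A$ or have descendants in $\mathcal A$. Let $W^{\nu+1}$ be one which accounts for the most members of $\mathcal A$, and discard the other $c_\nu-1$.

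The process ends at a member of $\mathcal A$. The discarded children are pairwise disjoint, and their parents all contain this member. By $(*)$,

$$\#\mathcal A\le\prod_\nu c_\nu\le2^{\sum_\nu(c_\nu-1)}\le2^L .$$

Consequently, every family of pairwise disjoint nodes in $H$ has at most $Cn_{j_0}$ members.

Consider an arc of generation $j\ge j_0+2$ which meets $H$. Choose an intersection point. It lies in $\Sigma_{j-1}$, hence in a node of level $j-2$, which we assign to the arc. By (3.8), $\Phi$ varies on this node by less than $\kappa_j$, since $3\delta/10>\delta/4$ and $j_*$ is large. By (3.6), different arcs whose generations are congruent modulo $3$ therefore receive disjoint nodes.

Hence at most $Cn_{j_0}$ arcs of generations $j\ge j_0+2$ meet $H$. The earlier generations contain at most $C\sum_{j\le j_0+1}n_j\le Cn_{j_0}$ arcs altogether. With (3.7) we conclude that

$$\sum_j\sum_{T\in\mathcal T_j}|\xi_i^T(T)|=\int_0^1\#\{\text{arcs meeting }H_s\}\,ds\le C\sum_jn_j\gamma_j^{\delta/2}<\infty .$$

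This holds for every $i$. Together with (3.5) it proves (3.3). ∎

*Proof of Theorem 2.3:* We apply Lemma 3.1 on a compact neighbourhood in $\Omega$ of the orbit closure, of $K$, or of the minimizer, respectively.

Let $\bar x$ be a thin equilibrium in the interior of this neighbourhood. On $M_0$ the quantities $\|d\|$ and $\|\nabla F\|$ are comparable near $\bar x$, and $d$ is locally Lipschitz. In the coordinates $(z,u)$, Lemma 3.1 therefore gives the local inclusion

$$\{\|\nabla\Phi\|\le\gamma\}\subset\{\|\nabla F(z)\|\le C\gamma\}\times\{\|u\|\le C\gamma\}.$$

By (2.2), all coordinate projections of this set onto planes have area $O(\gamma^\delta)$. Moreover, $\Phi$ is $C^{r+1}$ near $\bar x$, and a change of coordinates alters $\theta_U$ only by a bounded factor. Proposition 3.2 yields

$$\theta_U\in L^1(\mathbb R)\quad\text{for all small compact neighbourhoods }U\text{ of }\bar x. \tag{3.9}$$

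Thinness is used only through (3.9). For analytic data, (3.9) follows from the Łojasiewicz inequality $\|\nabla\Phi\|\ge c|\Phi-\Phi(\bar x)|^\sigma$ with $\sigma<1$.

(a) We may assume that the solution is not stationary. The function $v(t)=\Phi(x(t))$ decreases to $\bar v:=\Phi(\bar x)$. Let $U$ in (3.9) be the closed ball of radius $2\varepsilon$ about $\bar x$. With $C$ from (3.1), choose $t_1$ such that

$$\|x(t_1)-\bar x\|<\varepsilon,\qquad C\int_{\bar v}^{v(t_1)}\theta_U\,dv<\varepsilon .$$

By (3.1), the solution cannot reach $\partial U$ after $t_1$, and its remaining length is at most $\varepsilon$. Hence it converges, and the limit is $\bar x$.

(b) By Lemma 3.1 and La Salle's invariance principle, $\omega(x_0)$ consists of equilibria. If one of them is thin, (a) applies. Otherwise $\omega(x_0)$ is a connected subset of a totally disconnected set, and so it is a point.

(c) Cover the equilibria in $K$ by the interiors of finitely many sets $U_\nu$ satisfying (3.9). On the rest of $K$, $\|\nabla\Phi\|$ has a positive lower bound. Thus $\theta_K\le C\mathbf 1_{\Phi(K)}+\sum_\nu\theta_{U_\nu}$ is integrable, and (3.1) gives the bound.

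(d) For $x$ near the minimizer $\bar x$, let $x'$ be a nearest point of $M_0$. The gradient of $f-\lambda^Tg$ at $x'$ equals $d(x')$, which is orthogonal to $x-x'$. Since $\|x-x'\|\le C\|g(x)\|$, Taylor's formula gives

$$\Phi(x)\ge f(x')+(\rho/2-C)\|g(x)\|^2$$

with $C$ independent of $\rho$. For large $\rho$ we get $\Phi\ge\Phi(\bar x)$ on a small ball $U$. As long as a solution starting at $x_0$ stays in $U$, its length is at most $C\int_{\Phi(\bar x)}^{\Phi(x_0)}\theta_U\,dv$. This bound tends to zero as $x_0\to\bar x$, which proves stability. ∎

*Proof of Corollary 2.4:* By Theorem 2.3 the solution converges to an equilibrium $(\bar x,\bar y)$. The vector field has the form $-\nabla\bar f+D\bar g^T(\alpha,\beta)$ with continuous functions $\alpha,\beta$. In particular, $\dot y_i=-2\beta_iy_i$. At the limit we obtain the first equation of (1.2), together with $g(\bar x)=0$, $k_i(\bar x)=\bar y_i^2$ and $\bar\beta_i\bar y_i=0$.

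The sign of $\bar\beta$ follows by the usual argument for interior flows. Since $y_i(0)\neq0$, the function $y_i$ never vanishes, and $\bar\beta_i<0$ would force $|y_i(t)|\to\infty$. ∎

The remaining proofs rest on the following perturbation result.

**Lemma 3.3** *Let $F$ be $C^\infty$ on an open neighbourhood $V'$ of a closed cube $V\subset\mathbb R^n$. Suppose that (2.2) fails on $V$ for all $C,\delta>0$. Then, for every $m\ge1$, there are functions $h\in C_c^\infty(V')$ of arbitrarily small $C^m$ norm such that $F+h$ has a surface of critical points in $V'$.*

*Proof:* Put $\varepsilon:=1/(4m(m+1))$. After renumbering, write $z=(w,y)$ with $w\in\mathbb R^2$ so that, for a sequence $\gamma\to0$, the $w$-projection of $\{z\in V\mid\|\nabla F(z)\|\le\gamma\}$ has area at least $\gamma^\varepsilon$. Constants below are independent of $\gamma$.

Divide $V$ into $\lceil\gamma^{-\varepsilon/n}\rceil^n$ equal cubes $q$. For small $\gamma$, Taylor polynomials $P_q$ of a sufficiently large fixed degree satisfy $\|F-P_q\|_{C^{m+1}(q)}\le\gamma$. For at least one cube, the set $S:=\{z\in q\mid\|\nabla P_q(z)\|\le2\gamma\}$ has a $w$-projection $O$ of area $a\ge c\gamma^{2\varepsilon}$. By (S2) there is a semialgebraic map

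$$\xi:O\to S,\qquad\xi(w)=(w,\varphi(w)).$$

The components of $\xi$ and of $\gamma^{-1}\nabla P_q\circ\xi$ are uniformly bounded and have bounded complexity. By (S4) we may assume that $O$ is open and that they are $C^m$.

Suppose that a $C^1$ semialgebraic function $\psi$ of bounded complexity satisfies $|\psi|\le B$ on an open subset of $O$. Applying (S3) on lines parallel to the axes gives $\int\|\nabla\psi\|\le CB$. Hence $\|\nabla\psi\|<C'B/a$ after removing a set whose area is any prescribed fraction of $a$. The remaining set is open and has bounded complexity.

Apply this in $m$ rounds to the components above and their successive derivatives, removing area at most $a/(2m)$ in each round. We obtain a point $w_0$ at which all their derivatives of order at most $m$ are bounded by $M:=Ca^{-m}\ge1$. By the chain rule, the derivatives of

$$b:=\nabla F\circ\xi=\nabla P_q\circ\xi+\nabla(F-P_q)\circ\xi$$

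of order at most $m$ at $w_0$ are bounded by $C\gamma M^m$. Replace $\varphi$ by its Taylor polynomial of degree $m$ at $w_0$. This preserves these bounds and makes $\xi$ smooth.

Near $z_0:=\xi(w_0)$ define

$$h_0(w,y):=F(z_0)-F(\xi(w))-\nabla_yF(\xi(w))^T(y-\varphi(w)).$$

On the graph of $\varphi$, the function $F+h_0$ is constant and its $y$-gradient vanishes. So this graph consists of critical points of $F+h_0$. We have $h_0(z_0)=0$ and $D(F\circ\xi)=b^TD\xi$. The product rule therefore bounds all derivatives of $h_0$ of order at most $m$ at $z_0$ by

$$C\gamma M^{m+1}\le C\gamma^{1-2\varepsilon m(m+1)}=C\gamma^{1/2}.$$

Let $P$ be the Taylor polynomial of degree $m$ of $h_0$ at $z_0$. Fix $\chi\in C_c^\infty(V')$ equal to $1$ near $V$, and $\chi_0\in C_c^\infty(\mathbb R^n)$ equal to $1$ near $0$. For small $t>0$ put

$$h(z):=\chi(z)P(z)+\chi_0\big((z-z_0)/t\big)\,(h_0-P)(z).$$

Then $h=h_0$ near $z_0$. The first term has $C^m$ norm $O(\gamma^{1/2})$. For fixed $\gamma$ the second has $C^m$ norm $O(t)$. Choosing first $\gamma$ and then $t$ small completes the proof. ∎

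*Proof of Lemma 2.2:* (i) Choose $e<2$ larger than the upper box dimension of $Y$. For small $V$, the set $\{z\in V\mid\|\nabla F(z)\|\le\gamma\}$ is covered by $C\gamma^{-\sigma e}$ balls of radius $C\gamma^\sigma$. Its projections have area $O(\gamma^{\sigma(2-e)})$.

(ii) Let $J$ be the ideal in question and $\mathfrak m$ the maximal ideal. For large $m$,

$$\dim\mathbb R[[z]]/(J+\mathfrak m^m)<m. \tag{3.10}$$

This is a lower bound for the rank of a matrix which depends continuously on the derivatives of $F$ of order at most $m$. It thus persists under $C^m$-small changes of $F$ and small changes of the point of expansion.

If $\bar x$ were not thin, Lemma 3.3 on small cubes would produce a function satisfying (3.10) at a point of a surface of critical points. Restriction to this surface maps $\mathbb R[[z]]$ onto $\mathbb R[[w_1,w_2]]$ and annihilates all partial derivatives of the function. The image of $J$ is then generated by a single series without constant term. Modulo terms of degree at least $m$, its multiples span a space of dimension at most $m(m-1)/2$. The dimension in (3.10) is therefore at least $m(m+1)/2-m(m-1)/2=m$, a contradiction. ∎

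*Proof of Theorem 2.5:* We use only one property of the topology: $f+h_\nu\to f$ if the $h_\nu$ have supports in a fixed compact set and tend to zero with all derivatives. Theorem 2.3 gives $\mathcal F_1\subset\mathcal F_2\subset\mathcal F_3$. It remains to prove

$$\operatorname{int}\mathcal F_4\subset\mathcal F_1,\qquad\operatorname{int}\mathcal F_3\subset\mathcal F_4 .$$

Let $f$ have an equilibrium which is not thin. Apply Lemma 3.3 to its reduced objective with $m=1,2,\dots$. Extend the resulting perturbations to $D$ by multiplying them, in the coordinates $(z,u)$, by a fixed cut-off function of $u$. This exhibits $f$ as a limit of objectives outside $\mathcal F_4$ and proves the first inclusion.

Now let $f$ have a surface $S$ of equilibria. We insert a spiral, in the spirit of the example of Palis and de Melo (1982). In a relatively compact coordinate disc of $S$, choose an embedded curve $\zeta:(-1,\infty)\to S$, parametrized by arc length, which winds towards a circle. Take a tubular neighbourhood $\mathcal N$ of this curve in $\mathbb R^N$ with compact closure in $\Omega$. For $x\in\mathcal N$ let $\sigma(x)$ be the parameter of the foot point. Then $\nabla\sigma=\zeta'$ along the curve.

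For $\nu\ge1$ choose $b_\nu\in C_c^\infty(-1,\infty)$ with $b_\nu'<0$ on $[0,\nu)$ and $b_\nu=0$ on $[\nu,\infty)$. Choose $\chi_\nu\in C_c^\infty(\mathcal N)$ equal to $1$ near $\zeta(\operatorname{supp}b_\nu)$. The function $h_\nu:=\chi_\nu\cdot(b_\nu\circ\sigma)$ satisfies $\nabla h_\nu(\zeta(s))=b_\nu'(s)\zeta'(s)$ for all $s$. Take $\varepsilon_\nu>0$ with $\varepsilon_\nu\|h_\nu\|_{C^\nu}\le2^{-\nu}$. Then $h:=\sum_\nu\varepsilon_\nu h_\nu$ belongs to $C_c^\infty(\Omega)$, and

$$-\nabla h(\zeta(s))=c(s)\zeta'(s),\qquad c(s)>0\quad\text{for }s\ge0 .$$

Along the curve we have $g=0$, $(I-Q)\nabla f=0$ and $Q\zeta'=0$. For the objective $f+\varepsilon h$, the vector field (1.3) at $\zeta(s)$ thus equals $\varepsilon c(s)\zeta'(s)$. For every $\varepsilon>0$, the solution starting at $\zeta(0)$ runs along the spiral and has the circle as its limit set. Hence $f\notin\operatorname{int}\mathcal F_3$. ∎

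## 4 Applications and examples

We first consider $C^\infty$ problems whose feasible set $M_0$ is compact and two-dimensional. Call an equilibrium *flat* if all derivatives of $F$ of positive order vanish there.

At an equilibrium which is not flat, some $\partial_iF$ has a nonzero Taylor series on a suitable line $\ell=0$, so Lemma 2.2 (ii) applies. At a flat equilibrium, $\{\|\nabla F\|\le\gamma\}$ contains a disc of radius $c_m\gamma^{1/m}$ for every $m$, so (2.2) fails. By compactness, the absence of flat equilibria is an open condition on $f$. Theorem 2.5 thus becomes explicit: *convergence of all bounded solutions is robust if and only if no equilibrium is flat.*

For concrete examples we minimize $x_{n+1}$ subject to $x_{n+1}-F(x_1,\dots,x_n)=0$ and take $A=(DgDg^T)^{-1}$. Then (A) holds for every $\tau$, and $F$ is the reduced objective.

Our first example is

$$F(z)=z_2^4+\dots+z_n^4+q(z), \tag{4.1}$$

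where $q$ is a polynomial of degree at most three in $z_2,\dots,z_n$ whose coefficients are arbitrary $C^\infty$ functions of $z_1$. For fixed $z_1$, the derivatives $\partial_iF$, $i\ge2$, equal $4z_i^3$ plus terms of lower degree. They generate an ideal of codimension at most $3^{n-1}$. By Lemma 2.2 (ii) with $\ell=z_1$, all equilibria are thin. Hence every bounded solution has finite length, whatever the coefficients are.

In particular, let $a(s):=e^{-1/s}\sin(1/s)$ for $s>0$ and $a(s):=0$ for $s\le0$, and take $q=a(z_1)(1+z_2)$. The origin is the endpoint of a half-line of equilibria, and the Hessian vanishes there. Every zero $s>0$ of $a'$ gives a further critical point, with $z_1=s$, $4z_2^3=-a(s)$ and all other coordinates zero. Its value $a(s)(1+\frac34z_2)$ is nonzero for small $s$. These points accumulate at the origin, so no Kurdyka-Łojasiewicz inequality holds there. Nor is $F$ quasiconvex near the origin. Thus none of the criteria recalled in Section 1 applies at this point.

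Our second example, with the same function $a$ and any smooth $b>0$, is

$$F(z)=b(z)\,(z_2^2+z_3^2)^2+a(z_1). \tag{4.2}$$

Near the origin, $\|\nabla F(z)\|\ge c(z_2^2+z_3^2)^{3/2}$. The origin is therefore thin by Lemma 2.2 (i), with $Y$ a segment of the $z_1$-axis. Replacing $z_2^2+z_3^2$ by $z_2^2+z_3^2-e^{-1/z_1^2}$ leaves the Taylor series at the origin unchanged, but it creates a surface of equilibria in every neighbourhood of the origin. So Theorem 2.3 also covers points whose thinness cannot be read off from the Taylor series.

The results concern the continuous flow. They give no rate of convergence and make no claim about discretizations. We have not tried to minimize the smoothness requirement in Definition 2.1.
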